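\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\tmin}[1]{t_{\mathrm{min}}^{(#1)}}
\newcommand{\tmax}[1]{t_{\mathrm{max}}^{(#1)}}
\newcommand{\done}{\hfill$\square$}

\title{A short proof of the exact mapping from ReLU networks\\ to spiking neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network of rectified linear units (ReLUs) can be converted without loss into a spiking neural network (SNN) whose neurons each fire once, as shown by Stanojevic et al. Their proof rescales the network neuron by neuron, calibrates time windows on training data, and holds each threshold at infinity until all input spikes have arrived. Here we give a proof that needs none of these steps. It rests on one identity: at any moment, the voltage of a neuron encodes the activation that would result if all its outstanding input spikes arrived at that moment. Hence a time window long enough to hold every possible answer already excludes early firing. The proof covers convolution, batch normalization and max pooling, and it holds for every input in the input range. A common positive slope parameter for all hidden neurons costs one global scale factor.
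\end{abstract}

\section{Introduction}

Spiking neurons can represent a real number by the time of a single spike. If each input spike makes the voltage grow linearly, the time at which the threshold is reached is an affine function of the input times, a principle that goes back to Maass \cite{Maass97}. This makes time-to-first-spike (TTFS) coding a natural way to run a trained artificial neural network (ANN) with few spikes.

The difficulty is early firing. The affine formula is valid only after all inputs have arrived, and with weights of both signs the voltage may reach the threshold before then \cite{Rueckauer18}. Stanojevic, Wo\'zniak, Bellec, Cherubini, Pantazi and Gerstner \cite{Stanojevic23} call this the hard problem of TTFS coding. They prove that every deep ReLU network can nevertheless be mapped exactly to an SNN with one integrate-and-fire neuron per ReLU. Their argument computes the voltage after the last input spike and suspends the threshold until then. Later treatments retain the rescaling algorithm of that proof \cite{Opschoor24}, switch the neuron between two regimes \cite{Stanojevic24,Yang23}, or add auxiliary neurons \cite{Singh23}.

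In this paper we compute the voltage at \emph{all} times. This takes one line, and the result has the same form before and after the last input spike. It gives the firing time and the absence of early firing together, so the hard problem needs no mechanism or estimate of its own. The neuron model, the code and the parameter formulas are taken from \cite{Stanojevic23}; our contribution is the proof.

\section{Results}

We first state the theorem, then explain the idea of the proof and derive some variants. The complete proof is in Methods and uses no outside result.

\subsection{Main Theoretical Result}

{\bf Definition: Deep ReLU Network}.
{\em The input lies in a box $[p,q]^d$ with $p<q$. Each neuron in the hidden layers $n=1,\dots,M$ forms an affine function $a_i^{(n)}$ of its inputs and returns $x_i^{(n)}=[a_i^{(n)}]_+=\max(a_i^{(n)},0)$. An affine layer $M+1$ returns the logits. Layers are fully connected or convolutional, with or without zero padding. The signal entering a layer may pass through any sequence of max pooling and batch normalization steps, and batch normalization may also precede a rectification. Here batch normalization is a fixed map $u\mapsto\kappa u+\beta$ on each channel, with $\kappa$ of either sign, and each pooling window lies within one channel.}

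\medskip
We use the SNN model of \cite{Stanojevic23}. Layer $n$ has a time window $[\tmin{n},\tmax{n}]$. The voltage of its neuron $i$ is zero at time $\tmin{n-1}$ and then obeys
\begin{equation}\label{eq:dynamics}
\frac{\mathrm{d}V_i^{(n)}}{\mathrm{d}t}
=\alpha_i^{(n)}H\big(t-\tmin{n-1}\big)
+\sum_j J_{ij}^{(n)}H\big(t-\hat t_j^{\,(n-1)}\big)+I_i^{(n)}(t),
\end{equation}
where $H$ is the Heaviside function and $\hat t_j^{\,(n-1)}$ are the spike times of layer $n-1$, taken after pooling if there is any. A hidden neuron fires only once, at the first time $t_i^{(n)}$ at which its voltage reaches the threshold $\vartheta_i^{(n)}$. The current $I_i^{(n)}$ is a pulse at $\tmax{n}$ that forces this spike if it has not yet occurred. Output neurons have no pulse and no threshold, and their voltages are read at $\tmax{M}$. Each pooling window is served by one single-spike unit whose voltage jumps by a fixed amount at each incoming spike.

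\medskip
\noindent{\bf Theorem: Exact mapping from ANN to SNN}.
{\em Every Deep ReLU Network admits a family of mappings to an SNN in which each ReLU is replaced by one neuron obeying Eq.~\eqref{eq:dynamics}, with a constant positive threshold and with $\tmin{n}=\tmax{n-1}$. These mappings have the following properties.

{\rm (a)} They are lossless. For every input in $[p,q]^d$, each hidden neuron fires at
\begin{equation}\label{eq:code}
t_i^{(n)}=\tmax{n}-x_i^{(n)}\in\big(\tmin{n},\tmax{n}\big],
\end{equation}
and the output voltages equal the logits.

{\rm (b)} They are bidirectional. The parameters $\{J_{ij}^{(n)},\vartheta_i^{(n)},\alpha_i^{(n)},\tmin{n},\tmax{n}\}$ determine the weights and biases of the ReLU network, with its normalization steps fused into them.}

\medskip
\noindent{\bf Remarks}. (i) This is the main theorem of \cite{Stanojevic23}, without its assumptions on training and on access to data. (ii) As in \cite{Stanojevic23}, the inverse mapping returns the fused network and does not split off the normalization steps again. (iii) The construction in \cite{Stanojevic23} allows any positive slope parameters in the hidden layers. The following corollary gives the same freedom, and it includes the corollary stated there.

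\medskip
\noindent{\bf Corollary: Mapping with prescribed $\alpha$}.
{\em The Theorem holds with arbitrary prescribed values $\alpha_i^{(n)}>0$, $1\le n\le M$, in particular with one value $\alpha>0$ for all hidden neurons. The code \eqref{eq:code} then reads $t_i^{(n)}=\tmax{n}-x_i^{(n)}/C^n$, where $C$ is any fixed, sufficiently large constant.}

\subsection{Proof Sketch of Main Theoretical Result}

{\bf Phase 1: Preprocessing}. Between two rectifications, the network amounts to pooling followed by an affine map. Nothing else about this map will matter.

\medskip
\noindent{\bf Phase 2: Conversion}. We copy the weights and choose $\alpha$ so that the final slope of the voltage is one. Consider a neuron with activation $a(y)$, and put the origin of time at the start of its window $[0,B]$. An input value $y_j$ arrives as a spike at time $-y_j$. At time $t$, a spike that has not arrived has contributed as much as a spike arriving just then, namely nothing. The neuron therefore behaves as if its input were $y_j(t)=\max(y_j,-t)$, and with a suitable constant threshold
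\[
V(t)-\vartheta=t-B+a\big(y(t)\big).
\]
For $t\ge0$ we have $y(t)=y$, which gives the firing time. For $t\le0$, the vector $y(t)$ is another point of the cube of possible inputs. If $B$ exceeds $a$ on that cube, the right-hand side is negative and the neuron is silent.

\subsection{Examples of equivalent mappings}

The variants below follow from Methods and are not needed for the proof.

\subsubsection{Mapping with unit windows and positive slope}
In the Corollary, take $C\ge1$ larger than $|b_i^{(n)}|+\sum_j|w_{ij}^{(n)}|$ for all hidden neurons, where $w$ and $b$ are the fused weights and biases. The scaled activations are then below $1$ on the unit cube, so layer $n$ can use the window $[n,n+1]$. At any time during integration, the slope of the voltage is a positive multiple of $1-\sum_{j\in S}w_{ij}^{(n)}/C$, where $S$ is the set of outstanding inputs. Every hidden trajectory is therefore strictly increasing.

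\subsubsection{Mapping with windows calibrated on data}\label{sec:data}
Suppose that thresholds are infinite up to $\tmin{n}$, as in \cite{Stanojevic23}. Then only the case $t\ge0$ in the proof of the Lemma is needed. The windows may have any positive lengths, and the mapping is exact on every input whose activations stay below these lengths. Choosing each length as $1+\zeta$ times the largest output of that layer on the training data, with $\zeta>0$, recovers the short windows of \cite{Stanojevic23} with the same guarantee.

\subsubsection{Mapping without spikes from inactive neurons}
A spike forced at $\tmax{n-1}$ does not affect layer $n$ before that time, and afterwards the slope equals $\alpha_i^{(n)}+\sum_jJ_{ij}^{(n)}$ for every input. As observed in \cite{Stanojevic23}, forced spikes can therefore be omitted if each neuron sets its slope to this value at $\tmin{n}$.

\section{Discussion}

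The proof given here removes three steps from that of \cite{Stanojevic23}.

(i) \emph{The neuron-by-neuron rescaling.} The original proof moves each weight sum into a target interval. This involves two hyperparameters and three cases, and each step changes the weight sums of the next layer. Our Theorem uses no rescaling, and the Corollary uses one constant. The nonlinear weight conversion of \cite{Stanojevic23} appears only at the end, as a change of voltage unit.

(ii) \emph{The calibration on data.} The original windows rely on observed activations, a safety margin, and the assumption that test inputs resemble training inputs. We use an upper bound for an affine function on a cube.

(iii) \emph{The infinite threshold.} The bound that makes the answer fit into its window also prevents early firing, by the same identity that gives the firing time.

The closest earlier arguments are the identical-weight variant in \cite{Stanojevic23}, from which we take the choice $\alpha=1-\sum_jw_j$, and the identity mapping of \cite{Stanojevic24}, which is also the basis of recent work \cite{Zhao26}. The former is derived from the general construction and inherits (i)--(iii). The latter has a short calculation of the firing time, but it replaces Eq.~\eqref{eq:dynamics} by dynamics whose slope is reset at $\tmin{n}$. That calculation also assumes that the threshold is reached inside the window, leaving early firing to be treated separately. Opschoor, Schwab and Xenophontos \cite{Opschoor24} already dispense with training data, for networks without convolution, normalization or pooling, but they keep the rescaling. Singh, Fono and Kutyniok \cite{Singh23} use constant thresholds chosen for a whole input box, together with auxiliary neurons and about three times as many layers.

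Several other ingredients are known. A weight-dependent bias current and consecutive windows appear, for nonnegative currents, in \cite{Bavandpour19}. Worst-case activation bounds \cite{Diehl15} and fusion of batch normalization \cite{Rueckauer17} are standard in rate-based conversion. The treatment of pooling and of the output layer follows \cite{Stanojevic23}. What we believe to be new is the use of identity \eqref{eq:identity} to settle both regimes at once.

Exactness on the whole input box has a price. The windows can grow exponentially with depth, or, if they are kept at unit length, the time differences shrink like $C^{-n}$. The theorem concerns exact real spike times and is unaffected. For hardware with limited resolution, the calibrated windows of Section~\ref{sec:data} may be preferable.

\section{Methods}

\subsection{Preprocessing}

We claim that the network can be written, with the same hidden outputs and logits, as
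\begin{equation}\label{eq:fused}
x^{(0)}\in[0,1]^d,\qquad
y^{(n-1)}=P^{(n-1)}\big(x^{(n-1)}\big),\qquad
a_i^{(n)}=\sum_jw_{ij}^{(n)}y_j^{(n-1)}+b_i^{(n)}
\end{equation}
for $1\le n\le M+1$, where $P^{(n-1)}$ is a possibly empty sequence of pooling steps that take a maximum or a minimum in each window.

Indeed, the original input is $p+(q-p)x^{(0)}$, which we regard as one more normalization step. Every normalization can be moved past a subsequent max pooling, because $\max_j(\kappa u_j+\beta)$ equals $\kappa\max_ju_j+\beta$ for $\kappa\ge0$ and $\kappa\min_ju_j+\beta$ for $\kappa<0$. The steps that then follow the pooling (normalization, zero padding, weights and biases) are all affine, and so is their composition. This proves \eqref{eq:fused}. We call $w_{ij}^{(n)}$ and $b_i^{(n)}$ the fused parameters.

\subsection{Conversion to SNN}

(i) The input window is $[\tmin{0},\tmax{0}]=[0,1]$, of length $B^{(0)}=1$. Input $i$ fires at $1-x_i^{(0)}$.

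(ii) For $n=1,\dots,M$, choose any $B^{(n)}>0$ that exceeds all values of the affine functions $a_i^{(n)}$ on the cube $0\le y_j^{(n-1)}\le B^{(n-1)}$. Explicitly,
\begin{equation}\label{eq:window}
B^{(n)}>\max_i\Big(b_i^{(n)}+B^{(n-1)}\sum_j[w_{ij}^{(n)}]_+\Big).
\end{equation}
Put $\tmin{n}=\tmax{n-1}$ and $\tmax{n}=\tmin{n}+B^{(n)}$. These choices form the family of mappings.

(iii) For a hidden neuron in layer $n$, drop the indices $i,n$, write $L=B^{(n-1)}$ and $B=B^{(n)}$, and set
\begin{equation}\label{eq:parameters}
J_j=w_j,\qquad \alpha=1-\sum_jw_j,\qquad \vartheta=\alpha L+B-b.
\end{equation}
In the Lemma, time is measured from $\tmin{n}$, so integration starts at $-L$ and the pulse comes at $B$.

\medskip
\noindent{\bf Lemma.} {\em Suppose that $a(y)=\sum_{j=1}^Nw_jy_j+b$ is less than $B$ on $[0,L]^N$. If the neuron \eqref{eq:parameters} receives spikes at times $-y_j$ with $y\in[0,L]^N$, then it fires at $B-[a(y)]_+$. Moreover, $\vartheta>0$.}

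\medskip
\noindent{\em Proof.} Put $y_j(t)=\max(y_j,-t)$, so that $[t+y_j]_+=t+y_j(t)$. Integration of Eq.~\eqref{eq:dynamics} gives, for $-L\le t<B$,
\begin{equation}\label{eq:identity}
V(t)-\vartheta=\alpha(t+L)+\sum_jw_j\big(t+y_j(t)\big)-\vartheta=t-B+a\big(y(t)\big).
\end{equation}
For $t\le0$ we have $y(t)\in[0,L]^N$, so the right-hand side is negative and the neuron is silent. In particular $\vartheta>V(-L)=0$. For $t\ge0$ we have $y(t)=y$, so the right-hand side is $t-(B-a(y))$. The neuron thus fires at $B-a(y)$ if $a(y)>0$, and otherwise at the time $B$ of the pulse. \done

\subsection{Conversion of pooling}\label{sec:pool}

Under the code $t=\tmax{n}-x$, the maximum of $Q$ values is the earliest of their spikes and the minimum is the latest. A unit whose voltage starts at zero and jumps by one per incoming spike fires at the earliest spike if its threshold is $1/2$, and at the latest if its threshold is $Q-1/2$. Pooling therefore preserves both the code and the range $[0,B^{(n)}]$.

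\subsection{Mapping of the hidden and output layers}

{\em Proof of the Theorem.} Suppose that layer $n-1$ fires at the times $\tmax{n-1}-x_j^{(n-1)}$ with $x_j^{(n-1)}\in[0,B^{(n-1)}]$, as the input layer does. By Section~\ref{sec:pool}, layer $n$ receives spikes at the times $\tmax{n-1}-y_j^{(n-1)}$ with $y_j^{(n-1)}\in[0,B^{(n-1)}]$. By the Lemma it fires at the times $\tmax{n}-x_i^{(n)}$, and $0\le x_i^{(n)}<B^{(n)}$ by the choice of $B^{(n)}$. This proves \eqref{eq:code} by induction.

For an output neuron, set $J_j=w_j$ and $\alpha=b/B^{(M)}$. Its voltage at $\tmax{M}$ is $\alpha B^{(M)}+\sum_jw_jy_j^{(M)}$, which is its logit. This proves (a).

For (b), we have $w_j=J_j$ in every layer. The bias is $b=\alpha L+B-\vartheta$ for a hidden neuron and $b=\alpha B^{(M)}$ for an output neuron. \done

\medskip
\noindent{\em Proof of the Corollary.} Fix $C>0$ larger than every hidden weight sum $\sum_jw_{ij}^{(n)}$. In hidden layer $n$, divide the weights by $C$ and the biases by $C^n$. Multiply the output weights by $C^M$. Rectification and pooling commute with positive factors, so the hidden outputs become $x_i^{(n)}/C^n$ and the logits are unchanged. The construction above, applied to this network, has $\alpha=1-\sum_jw_j/C>0$ for each hidden neuron.

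Multiplying the parameters $\alpha,J_j,\vartheta$ and the pulse of a neuron by $s>0$ multiplies $V-\vartheta$ by $s$ and leaves the spike time unchanged. Choose $s$ so that $\alpha$ takes its prescribed value. Both steps can be undone, since $C$ is fixed and the new parameters satisfy $\alpha+\sum_jJ_j=s$. \done

\subsection{Final remarks on the mapping}

First, the Lemma has a converse. Take any neuron obeying Eq.~\eqref{eq:dynamics} with positive final slope $s=\alpha+\sum_jJ_j$. After division by $s$, its parameters have the form \eqref{eq:parameters} for unique $w_j$ and $b$, and Eq.~\eqref{eq:identity} gives $V(0)-\vartheta=a(y)-B$. So the neuron is silent for all $t\le0$ and all $y\in[0,L]^N$ \emph{if and only if} $a<B$ on this cube. Every neuron with positive final slope that never fires early thus computes a ReLU.

Second, with a constant threshold it is not enough to bound $a$ at the input actually presented. Take $w=(4,-8,4)$, $b=1$, $L=1$, $B=3/2$ and $y=(1,1/2,0)$, so that $a(y)=1<B$. Then $\alpha=1$, $\vartheta=3/2$ and $V(t)=5(t+1)$ on $[-1,-1/2]$, and the neuron fires too early, at $t=-7/10$. This is why windows calibrated on data need an additional safeguard, whereas the windows \eqref{eq:window} do not.

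\begin{thebibliography}{99}

\bibitem{Maass97}
W.~Maass.
\newblock Fast sigmoidal networks via spiking neurons.
\newblock {\em Neural Computation}, 9:279--304, 1997.

\bibitem{Rueckauer18}
B.~Rueckauer and S.-C. Liu.
\newblock Conversion of analog to spiking neural networks using sparse temporal coding.
\newblock In {\em IEEE International Symposium on Circuits and Systems}, pages 1--5, 2018.

\bibitem{Stanojevic23}
A.~Stanojevic, S.~Wo\'zniak, G.~Bellec, G.~Cherubini, A.~Pantazi, and W.~Gerstner.
\newblock An exact mapping from ReLU networks to spiking neural networks.
\newblock {\em Neural Networks}, 168:74--88, 2023. Comparisons refer to the preprint, arXiv:2212.12522.

\bibitem{Opschoor24}
J.~A.~A. Opschoor, C.~Schwab, and C.~Xenophontos.
\newblock Neural networks for singular perturbations.
\newblock arXiv:2401.06656, 2024.

\bibitem{Stanojevic24}
A.~Stanojevic, S.~Wo\'zniak, G.~Bellec, G.~Cherubini, A.~Pantazi, and W.~Gerstner.
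\newblock High-performance deep spiking neural networks with 0.3 spikes per neuron.
\newblock {\em Nature Communications}, 15, 2024. arXiv:2306.08744.

\bibitem{Yang23}
Q.~Yang, M.~Zhang, J.~Wu, K.~C. Tan, and H.~Li.
\newblock LC-TTFS: Towards lossless network conversion for spiking neural networks with TTFS coding.
\newblock arXiv:2310.14978, 2023.

\bibitem{Singh23}
M.~Singh, A.~Fono, and G.~Kutyniok.
\newblock Expressivity of spiking neural networks.
\newblock arXiv:2308.08218, 2023.

\bibitem{Zhao26}
Z.~Zhao, P.~Omidi, A.~Jafari, and R.~Naud.
\newblock Large language models with at most one spike per neuron.
\newblock arXiv:2609.05151, 2026.

\bibitem{Bavandpour19}
M.~Bavandpour, M.~R. Mahmoodi, and D.~B. Strukov.
\newblock Energy-efficient time-domain vector-by-matrix multiplier for neurocomputing and beyond.
\newblock {\em IEEE Transactions on Circuits and Systems II}, 66(9):1512--1516, 2019.

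\bibitem{Diehl15}
P.~U. Diehl, D.~Neil, J.~Binas, M.~Cook, S.-C. Liu, and M.~Pfeiffer.
\newblock Fast-classifying, high-accuracy spiking deep networks through weight and threshold balancing.
\newblock In {\em International Joint Conference on Neural Networks}, 2015.

\bibitem{Rueckauer17}
B.~Rueckauer, I.-A. Lungu, Y.~Hu, M.~Pfeiffer, and S.-C. Liu.
\newblock Conversion of continuous-valued deep networks to efficient event-driven networks for image classification.
\newblock {\em Frontiers in Neuroscience}, 11:682, 2017.

\end{thebibliography}

\end{document}
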